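# Local Minima of Rank-weighted Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank-weighted risks, or L-risks, weight each loss by a function $w$ of its rank. Uniform convergence bounds control the values of the empirical L-risk, but they do not say how many local minima it has. We determine the limit of the expected number of local minima in linear regression with a smooth convex loss, for weighting functions of bounded variation and general, possibly misspecified, data distributions. Each nondegenerate critical point of the population L-risk contributes $\det(A+B^+)/|\det(A+B^+-B^-)|$, where $A$ is the Hessian with the ranks held fixed and $B^\pm$ are integrals against the positive and negative variations of $w$. Thus a population minimum contributes more than one unless $w$ is nondecreasing, and saddles and maxima also contribute. We give similar formulas for stationary points and for the fixed points of rank-weighted gradient descent, and we show that the count can diverge when $w$ has unbounded variation.

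## 1. Introduction

Many learning objectives treat an example according to how its loss compares with the others. Conditional value-at-risk (CVaR) keeps the largest losses, the trimmed risk discards the extremes, and human-aligned risk (Leqi et al., 2019) emphasizes both ends. Khim et al. (2020) unified these objectives as L-risks and proved uniform convergence when the weighting function has bounded variation. They trained models by repeatedly sorting the losses and taking a weighted gradient step, and they asked for a better understanding of this method.

For a smooth average loss, a large sample reproduces the landscape of the population risk. With high probability, each nondegenerate population critical point has exactly one empirical critical point nearby, of the same type (Mei et al., 2018). An empirical L-risk, however, has a kink wherever two losses with different weights exchange ranks, even if the loss and the weighting function are smooth. The kinks become shallower as the sample grows, but also more numerous. This raises the question that we study: *how many local minima does an empirical L-risk have, and which property of the weighting function decides it?*

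Existing results on rank-based objectives mostly locate stationary points. Le (2026) proves convergence of empirical subgradients, and Tu et al. (2026) find an asymptotically normal stationary point for rank regression with non-monotone scores. Klouda (2010) characterizes the local minima of least trimmed squares. An exact count is known for least median of squares, which has $\binom{d+\lfloor (n-1)/2\rfloor}{d}$ local minima with $n$ samples and $d$ parameters (Krivulin, 2012). That objective puts all its weight on a single rank, and the count grows like $n^d$.

A separate line of work counts critical points by the Kac–Rice method. For smooth losses and Gaussian covariates, it studies exponential growth rates in high dimension (Maillard et al., 2020; Asgari et al., 2025; Montanari & Saeed, 2026). The closest work to ours is that of Wang et al. (2026). They combine Kac–Rice formulas with local limit approximations, for a nonsmooth problem with Gaussian measurements, to show that a benign population landscape need not transfer to the sample. We use the same two tools. In our problem the ranks couple all the observations, convex and concave kinks occur together, and the data need not be Gaussian.

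**Contributions.** In Section 3, we give the exact limits of the expected numbers of local minima, stationary points and gradient descent fixed points. They are determined by the Jordan decomposition of the weighting function. For convex L-risks such as CVaR, we also obtain the limiting law of the number of ties at the minimizer. In Section 4, we show that under independent symmetric noise the counts near the true parameter do not depend on the covariate distribution, and that bounded variation cannot be dropped. Section 5 proves the main theorem.

## 2. Background and Problem Setup

In this section, we define the points to be counted, state our assumptions, and introduce the matrices that appear in the answer.

### 2.1. L-Risks and Their Stationary Points

Let $(X_i,Y_i)_{i\le n}$ be i.i.d. in $\mathbb R^d\times\mathbb R$, with $d$ fixed, and let $\ell_i(\theta)=\rho(Y_i-X_i^\top\theta)$. With $a_i=w(i/n)$, the empirical L-risk is
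$$\mathcal{LR}_n(\theta)=\frac1n\sum_{i=1}^n a_i\,\ell_{(i)}(\theta),\qquad \ell_{(1)}\le\dots\le\ell_{(n)}.$$
Let $\mathcal M_n$ be its set of local minima. Let $\mathcal S_n\supseteq\mathcal M_n$ be its set of Clarke stationary points, at which zero lies in the convex hull of the limits of nearby gradients. The *number of ties* $k(\theta)$ is $n$ minus the number of distinct losses at $\theta$.

The method of Khim et al. (2020), with a constant step size $\tau>0$, is
$$\theta^{t+1}=\theta^t-\frac{\tau}{n}\sum_{i=1}^n w\Big(\frac{\#\{j:\ell_j(\theta^t)\le\ell_i(\theta^t)\}}{n}\Big)\nabla\ell_i(\theta^t).\tag{1}$$

### 2.2. Assumptions

**Assumption 1.** *The function $w:[0,1]\to[0,\infty)$ has bounded variation and positive integral. It is continuous at $0$ and $1$, and left- or right-continuous at every other point.*

This includes CVaR, the trimmed risk and nonnegative human-aligned weights. We write $dw=\mu^+-\mu^-$ for the Jordan decomposition of $w$ into its positive and negative variations.

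**Assumption 2.** *The function $\rho$ is even and $C^2$, and $\rho''$ is positive and bounded.*

Suppose that $(X,Y)$ has a density $p$. The variables $U=\operatorname{sgn}(Y-X^\top\theta)X$ and $T=|Y-X^\top\theta|$ then have joint density
$$h_\theta(z,t)=p(z,z^\top\theta+t)+p(-z,-z^\top\theta-t).$$
Let $f_\theta(t)=\int h_\theta(z,t)\,dz$, $F_\theta$ and $q_\theta$ be the density, distribution function and quantile function of $T$. Let $Q_{\theta,t}$ be the law of $U$ given $T=t$, with density $h_\theta(\cdot,t)/f_\theta(t)$.

**Assumption 3.** *The density $p(x,y)$ is continuous in $y$, and $f_\theta(t)>0$ for all $\theta$ and $t>0$. For every $l$ and every compact set of $\theta$, there is a constant $C$ such that*
$$p(x,y)\le C(1+|x|+|y|)^{-l},\qquad \mathbb E\big[|U|^l\mid T=t\big]\le C(1+t)^C .$$

Nondegenerate Gaussian laws satisfy this assumption. So does any bounded covariate with a bounded density, provided that the conditional density of $Y$ is positive, continuous in $y$, and decays faster than every power uniformly in $x$. The model need not be well specified.

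### 2.3. The Population Hessian

The population L-risk is $\mathcal{LR}(\theta)=\int_0^1w(u)\rho(q_\theta(u))\,du$. Put $\psi_\theta=\rho' f_\theta$ and, with $t=q_\theta(u)$,
$$m_\theta(u)=\rho'(t)\,\mathbb E[U\mid T=t],\qquad \Gamma_\theta(u)=\psi_\theta(t)\operatorname{Cov}(U\mid T=t).$$
Our results use the matrices
$$A_\theta=\mathbb E\big[w(F_\theta(T))\rho''(T)XX^\top\big],\qquad B_\theta^\pm=\int\Gamma_\theta\,d\mu^\pm .$$
The matrix $A_\theta$ is positive definite, and $B^\pm_\theta$ is positive definite whenever $\mu^\pm\neq0$.

**Lemma 1.** *The population L-risk is $C^2$, with*
$$\nabla\mathcal{LR}(\theta)=-\int_0^1w\,m_\theta,\qquad H_\theta:=\nabla^2\mathcal{LR}(\theta)=A_\theta+B_\theta^+-B_\theta^- .$$

In the sample, only the curvature $A_\theta$ is present between the kinks. The terms $B^+_\theta$ and $-B^-_\theta$ come from the convex and concave kinks.

## 3. Landscape Results

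In this section, we state the main theorem and then specialize it according to whether $w$ is nondecreasing.

**Theorem 1.** *Suppose that Assumptions 1–3 hold. Let $\Theta$ be compact, and let $\mathcal C$ be the set of critical points of $\mathcal{LR}$ in $\Theta$. Suppose that each lies in the interior of $\Theta$ and has an invertible Hessian. Then, for every real $\lambda$,*
$$\lim_{n\to\infty}\mathbb E\sum_{\theta\in\mathcal M_n\cap\Theta}\lambda^{k(\theta)}=\sum_{\theta\in\mathcal C}\frac{\det(A_\theta+\lambda B_\theta^+)}{|\det H_\theta|},$$
$$\lim_{n\to\infty}\mathbb E\sum_{\theta\in\mathcal S_n\cap\Theta}\lambda^{k(\theta)}=\sum_{\theta\in\mathcal C}\frac{\det\big(A_\theta+\lambda (B_\theta^++B_\theta^-)\big)}{|\det H_\theta|}.$$
*The expected number of fixed points of (1) in $\Theta$ converges to $\sum_{\theta\in\mathcal C}\det A_\theta/|\det H_\theta|$.*

Taking $\lambda=1$ gives the total counts. They are bounded in probability, although the objective can have order $n^{2d}$ smooth pieces. The total variation of $w$ thus has an exact meaning for optimization: the mean number of stationary points near a population critical point converges to
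$$\frac{\det\big(A+\int\Gamma\,|dw|\big)}{\big|\det\big(A+\int\Gamma\,dw\big)\big|}.$$

### 3.1. Weight Functions with Negative Variation

Applying Theorem 1 to a small ball gives the following.

**Corollary 1.** *Let $\theta$ be a nondegenerate critical point of $\mathcal{LR}$, and let $N_n$ count the empirical local minima in a sufficiently small fixed ball around it.*

*(a) If $\theta$ is a local minimum, then $\mathbb EN_n\to\det(I+H_\theta^{-1}B_\theta^-)$. The limit equals one if and only if $w$ is nondecreasing.*

*(b) If $\theta$ is a saddle or a local maximum, then $\mathbb EN_n$ still has a positive limit.*

Part (a) applies to polynomial weights as well as discontinuous ones. Smoothing $w$ spreads its negative variation over more ranks but does not remove the extra minima.

### 3.2. Nondecreasing Weight Functions

When $w$ is nondecreasing, the objective is convex and the expectations become probabilities.

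**Corollary 2.** *Suppose also that $w$ is nondecreasing, and evaluate $A$, $B^+$ and $H$ at the population minimizer.*

*(a) The number of ties at the empirical minimizer converges in law to a sum of $d$ independent Bernoulli variables, whose means are the eigenvalues of $H^{-1}B^+$.*

*(b) The probability that (1) converges for some initial point and some constant step size tends to $\det A/\det(A+B^+)$.*

## 4. Linear Regression Example

We now take $Y=X^\top\theta^*+\varepsilon$, where $\varepsilon$ is independent of $X$ and has an even density $g$. Let $q$ be the quantile function of $|\varepsilon|$, and define
$$a_0=\int_0^1 w\,\rho''(q),\qquad b^\pm=\int 2g(q)\rho'(q)\,d\mu^\pm,\qquad \eta=a_0+b^+-b^- .$$

**Corollary 3.** *Suppose that Assumptions 1–3 hold and $\eta\ne0$. In a sufficiently small fixed ball around $\theta^*$, the expected numbers of fixed points, local minima and stationary points converge respectively to*
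$$\Big(\frac{a_0}{|\eta|}\Big)^d,\qquad\Big(\frac{a_0+b^+}{|\eta|}\Big)^d,\qquad\Big(\frac{a_0+b^++b^-}{|\eta|}\Big)^d .$$

The law of $X$ does not appear. The case $\eta<0$ can occur. For example, take $\rho(t)=t^2/2$, $w(u)=\mathbf 1\{u\le1/2\}$ and bimodal noise with $4tg(t)>1$ at $t=q(1/2)$. Then $\theta^*$ is a strict local maximum of the population L-risk, and the mean number of empirical local minima near it tends to $(4tg(t)-1)^{-d}$.

In the *Gaussian model* used by Khim et al. (2020), we have $X\sim\mathcal N(0,I)$, $\varepsilon\sim\mathcal N(0,\sigma^2)$ and $\rho(t)=t^2/2$. Here $\mathcal{LR}(\theta)=\eta(\sigma^2+|\theta-\theta^*|^2)/2$ with $\eta>0$, so the ball may have any radius. Table 1 evaluates the limits for the weights in their experiment.

*Table 1. Limits in the Gaussian model, with bases rounded to two decimals.*

| L-risk | Fixed points of (1) | Local minima | Stationary points |
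|---|---|---|---|
| Mean | $1$ | $1$ | $1$ |
| CVaR, level $0.1$ | $0.23^d$ | $1$ | $1$ |
| Human-aligned, parameters $(0.3,0.4)$ | $0.61^d$ | $1.11^d$ | $1.22^d$ |
| Trimmed, $0.1$ at each end | $1.43^d$ | $1.61^d$ | $2.21^d$ |

For CVaR with $d=5$, the probability that any run of (1) converges tends to about $6\times10^{-4}$. The same model shows that bounded variation is needed.

**Proposition 1.** *In the Gaussian model, let $w\ge0$ be continuous, with infinite variation on some compact subinterval of $(0,1)$. Then the expected number of local minima in every ball around $\theta^*$ tends to infinity.*

## 5. Proofs

In this section, we deduce Theorem 1 from four lemmas, whose proofs are in the appendices. We sort stationary points by their ties, count each type, and sum over the types. Throughout, $n$ is large enough that at least $3d+1$ of the $a_i$ are positive.

A *block* is an interval $I=\{i+1,\dots,i+s\}$ of ranks. For $x\in\mathbb R^s$, let $L_I(x)=\sum_{l}a_{i+l}x_{(l)}$. We use two polytopes:
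$$K_I^{\mathcal M}=\{c:c^\top x\le L_I(x)\text{ for all }x\},\qquad K_I^{\mathcal S}=\operatorname{conv}\{\text{permutations of }(a_l)_{l\in I}\}.$$
The first is a core in the sense of cooperative games (Shapley, 1971), and it may be empty. By the rearrangement inequality, $K^{\mathcal M}_I\subseteq K^{\mathcal S}_I$, with equality if the weights on $I$ are nondecreasing.

We treat both counts together. For local minima, set $(K_I,\nu)=(K_I^{\mathcal M},\mu^+)$. For stationary points, set $(K_I,\nu)=(K_I^{\mathcal S},\mu^++\mu^-)$. The coordinate sum is constant on $K_I$, so we measure its volume after deleting the first coordinate. Define $\gamma_I=\operatorname{vol}(K_I)/(|I|-1)!$, with $\gamma_I=1$ for a singleton.

The *pattern* of $\theta$ is the partition $\pi=(I_1,\dots,I_b)$ of the ranks into blocks of equal loss. It has $k=n-b$ ties. Let $K_\pi=\prod_jK_{I_j}$ and $\gamma_\pi=\prod_j\gamma_{I_j}$. Let $u^\pi\in[0,1]^k$ list the location $\min I_j/n$ of each block $|I_j|-1$ times, and let $j(i)$ index the block containing $i$.

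**Lemma 2.** *Almost surely, the following hold.*

*(a) Every $\theta$ has at most $d$ ties. There are $O(n^{2d})$ stationary points, and none has a zero residual.*

*(b) Let $\theta$ have pattern $\pi$ and no zero residual, and label the observations by rank. Then $\theta$ belongs to the set being counted if and only if $\sum_ic_i\nabla\ell_i(\theta)=0$ for some $c\in K_\pi$. Such a $c$ is unique.*

*(c) The fixed points of (1) are the stationary points without ties. Every convergent run of (1) converges to one of them.*

Fix an interval $[u_-,u_+]\subset(0,1)$ of positive length on which $w$ is bounded away from zero, and let $\epsilon_0=\min(u_-,1-u_+)/2$. Call $\theta$ *regular* if its distinct absolute residuals $t_1<\dots<t_b$ satisfy $\max_j|F_\theta(t_j)-j/n|\le\epsilon_0$. Let $N_\pi$ be the number of counted points in $\Theta$ that are regular and have pattern $\pi$.

To compute $\mathbb EN_\pi$, we introduce an auxiliary sample. Let $V_1<\dots<V_b$ be uniform order statistics, let $T_j=q_\theta(V_j)$, and let $\mathcal E=\{\max_j|V_j-j/n|\le\epsilon_0\}$. Given $V$, draw $U_i\sim Q_{\theta,T_{j(i)}}$ independently for $i\le n$. Independently, draw $c$ uniformly from $K_\pi$. Let $D_1,\dots,D_k$ be the differences $U_i-U_{\min I_{j(i)}}$ for those $i$ that are not first in their block.

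Write $\Delta(A;M_1,\dots,M_k)$ for the coefficient of $x_1\cdots x_k$ in $\det(A+\sum_lx_lM_l)$. It is symmetric and multilinear in the $M_l$. Set
$$G=\sum_ic_i\rho'(T_{j(i)})U_i,\qquad \hat A=\frac1n\sum_ic_i\rho''(T_{j(i)})U_iU_i^\top,$$
$$W=\Delta(\hat A;D_1D_1^\top,\dots,D_kD_k^\top)\prod_j\frac{\psi_\theta(T_j)^{|I_j|-1}}{|I_j|}.$$

A factor $\delta(G)$ inside an expectation has the following meaning. Choose $i$ with $\beta_i=c_i\rho'(T_{j(i)})>0$, replace $U_i$ by the solution of $G=0$, and multiply by $\beta_i^{-d}$ times the conditional density of $U_i$ at that solution. A linear change of variables shows that the choice of $i$ does not matter.

**Lemma 3.** *If $\gamma_\pi=0$, then $\mathbb EN_\pi=0$. Otherwise, for $k\le d$,*
$$\mathbb EN_\pi=\gamma_\pi\,\frac{n!\,n^{d-k}}{(n-k)!}\int_\Theta\mathbb E[\mathbf 1_{\mathcal E}W\delta(G)]\,d\theta .$$

This identity holds at finite $n$. The next lemma evaluates its integral.

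**Lemma 4.** *Uniformly over patterns with $k\le d$ ties and $\gamma_\pi>0$,*
$$n^d\int_\Theta\mathbb E[\mathbf 1_{\mathcal E}W\delta(G)]\,d\theta=\sum_{\theta\in\mathcal C}\frac{\Delta\big(A_\theta;\Gamma_\theta(u^\pi_1),\dots,\Gamma_\theta(u^\pi_k)\big)}{|\det H_\theta|}+o(1).$$

It remains to sum the volumes. In the limit, the continuous variation of $w$ produces only tied pairs, while its jumps also produce larger blocks. The two effects combine into a single product measure.

**Lemma 5.** *For $k\le d$ and every continuous symmetric function $\varphi$ on $[0,1]^k$,*
$$\sum_{\pi\text{ with }k\text{ ties}}\gamma_\pi\,\varphi(u^\pi)\longrightarrow\frac1{k!}\int \varphi\,d\nu^{\otimes k}.$$

*Proof of Theorem 1.* At a point that is not regular, the empirical and population distribution functions of $T$ differ by more than $\epsilon_0-d/n$. By Lemma 7(b), such a point exists with probability at most $Ce^{-n/C}$. By Lemma 2(a), these points contribute $o(1)$ to the expected counts.

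Lemma 5 with $\varphi=1$ shows that $\sum_\pi\gamma_\pi$ is bounded, so the errors in Lemma 4 may be summed. By Lemmas 3–5 and multilinearity, the expected number of counted points with $k$ ties converges to
$$\sum_{\theta\in\mathcal C}\frac{\Delta(A_\theta;B_\theta,\dots,B_\theta)}{k!\,|\det H_\theta|},\qquad B_\theta=\int\Gamma_\theta\,d\nu .$$
Since $\Delta(A;B,\dots,B)/k!$ is the coefficient of $\lambda^k$ in $\det(A+\lambda B)$, both formulas follow. By Lemma 2(c), the fixed points correspond to $k=0$. ∎

## 6. Discussion

We have shown that the variation of the weighting function determines the limiting mean number of local minima of an empirical L-risk. Positive variation moves minima onto kinks, to which constant-step gradient descent cannot converge. Negative variation creates additional minima.

Several questions remain. Outside the convex case, our results concern means, and we have not proved a limit law or a lower bound on the typical count. The dimension is fixed throughout. Finally, Assumption 3 requires a joint density, which excludes an intercept and the binary labels of logistic regression. We conjecture that the same determinant formulas hold in those settings.

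## References

Asgari, K., Montanari, A., and Saeed, B. Local minima of the empirical risk in high dimension: General theorems and convex examples. arXiv:2502.01953, 2025.

Bertsimas, D., Lauprete, G. J., and Samarov, A. Shortfall as a risk measure: Properties, optimization and applications. *Journal of Economic Dynamics and Control*, 28(7), 2004.

Evans, L. C. and Gariepy, R. F. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

Khim, J., Leqi, L., Prasad, A., and Ravikumar, P. Uniform convergence of rank-weighted learning. In *International Conference on Machine Learning*, 2020.

Klouda, K. BSA – exact algorithm computing LTS estimate. arXiv:1001.1297, 2010.

Krivulin, N. An analysis of the least median of squares regression problem. arXiv:1210.4963, 2012.

Le, T. Convergence of empirical subgradients for optimal transport-based objectives. arXiv:2605.28134, 2026.

Leqi, L., Prasad, A., and Ravikumar, P. On human-aligned risk minimization. In *Advances in Neural Information Processing Systems*, 2019.

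Maillard, A., Ben Arous, G., and Biroli, G. Landscape complexity for the empirical risk of generalized linear models. In *Mathematical and Scientific Machine Learning*, 2020.

Mei, S., Bai, Y., and Montanari, A. The landscape of empirical risk for nonconvex losses. *Annals of Statistics*, 46(6A), 2018.

Montanari, A. and Saeed, B. Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969, 2026.

Shapley, L. S. Cores of convex games. *International Journal of Game Theory*, 1, 1971.

Stanley, R. P. Eulerian partitions of a unit hypercube. In *Higher Combinatorics*. Reidel, 1977.

Tu, J., Wu, S., Zhang, Y., and Zhou, W.-X. Generalized rank regression. arXiv:2605.23318, 2026.

van der Vaart, A. W. and Wellner, J. A. *Weak Convergence and Empirical Processes*. Springer, 1996.

Wang, P., Díaz, M., and Jiang, L. Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization. arXiv:2611.01384, 2026.

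## A. Organization

Appendix B proves Lemmas 1–5 and Corollary 2. Appendix C proves the results of Section 4. Appendix D contains a fluctuation bound, and Appendix E states the standard results that we use. The constant $C$ may change between lines. It never depends on $n$, on the pattern, or on $\theta$ within a compact set.

## B. Main Proofs

We first record some consequences of Assumption 3, all locally uniform in $\theta$. For every $l$, we have $h_\theta(z,t)\le C(1+|z|+t)^{-l}$. Hence $\psi_\theta$ decays faster than every power, and $\psi_\theta(t)\le Ct$.

By dominated convergence, $f_\theta(t)$, the moments of $Q_{\theta,t}$, and its density as an element of $L^1$ are continuous in $(\theta,t)$ for $t>0$. Since $f_\theta>0$, the quantile $q_\theta(u)$ is jointly continuous, and it tends to $0$ and $\infty$ at the two endpoints. It follows that $\Gamma_\theta(u)$ is jointly continuous for $u\in[0,1]$ and vanishes at both endpoints. Similarly, $m_\theta(u)$ is jointly continuous for $u\in[0,1)$. Finally, Markov's inequality gives
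$$(1+q_\theta(u))^l\le C_{l,\beta}(1-u)^{-\beta}\qquad\text{for all }l,\beta>0.\tag{2}$$

*Proof of Lemma 1.* For CVaR, calculations of this kind are familiar (Bertsimas et al., 2004). Write $\bar U(t)=\mathbb E[U\mid T=t]$. Differentiating
$$F_\theta(t)=\int\!\int_{x^\top\theta-t}^{x^\top\theta+t}p(x,y)\,dy\,dx$$
gives $\nabla_\theta F_\theta(t)=f_\theta(t)\bar U(t)$. Thus $\nabla_\theta q_\theta=-\bar U(q_\theta)$. The gradient formula follows, with (2) justifying differentiation under the integral.

Next, let $M(\theta,t)=\mathbb E[\rho'(Y-X^\top\theta)X\mathbf 1\{T\le t\}]$. The same differentiation gives
$$\partial_tM=\psi_\theta(t)\bar U(t),\qquad \partial_\theta M=\psi_\theta(t)\mathbb E[UU^\top\mid T=t]-\mathbb E[\rho''(T)XX^\top\mathbf 1\{T\le t\}].$$
Therefore $M_\theta(u):=\int_0^um_\theta=M(\theta,q_\theta(u))$ has the bounded, continuous derivative
$$\partial_\theta M_\theta(u)=\Gamma_\theta(u)-\mathbb E[\rho''(T)XX^\top\mathbf 1\{F_\theta(T)\le u\}].$$
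Integration by parts gives $\nabla\mathcal{LR}=-w(1)M_\theta(1)+\int M_\theta\,dw$. Differentiating, and integrating the expectation term by parts again, gives $A_\theta+\int\Gamma_\theta\,dw$. ∎

*Proof of Lemma 2.* Consider the linear forms $r_i$ and $r_i\pm r_j$ in the residuals. Because the data have a density, almost surely any $e\le d$ independent forms have independent gradients in $\theta$, and any $d+1$ independent forms have no common zero. Hence $k(\theta)\le d$, at most $2d$ observations are tied, and at most $d$ residuals vanish.

Label the observations by rank, with residual signs $\sigma_i\in\{\pm1\}$ and $U_i=\sigma_iX_i$. Near $\theta$,
$$n\mathcal{LR}_n=\sum_jL_{I_j}\big((\ell_i)_{i\in I_j}\big).\tag{3}$$
Every limiting gradient of (3) has the form $\sum_ic_i\nabla\ell_i$, where $c$ permutes the weights within blocks. A stationary point therefore satisfies, for some $c\in K_\pi^{\mathcal S}$,
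$$\sigma_iY_i=U_i^\top\theta+t_{j(i)},\qquad \sum_ic_i\rho'(t_{j(i)})U_i=0.\tag{4}$$
Some coefficient $c_{i_0}\rho'(t_{j(i_0)})$ is positive. Solving for $U_{i_0}$ expresses the data as a $C^1$ function of $(\theta,t,c,(U_i)_{i\ne i_0})$. These parameters have dimension $d+b+k+(n-1)d=n(d+1)$, which is the dimension of the data.

(a) The restriction $t_1=0$ lowers this dimension, so its image is a null set. There are finitely many choices of pattern, labels, signs and $i_0$. Hence, almost surely, no stationary point has a zero residual.

The zero sets of the forms divide $\mathbb R^d$ into $O(n^{2d})$ faces. On the affine hull of a face, $\sum_ic_i\ell_i$ is strictly convex and does not depend on $c\in K^{\mathcal S}_\pi$. Each face thus contains at most one stationary point.

(b) Let $i_j=\min I_j$. The $k$ vectors $e_i=\nabla\ell_i-\nabla\ell_{i_{j(i)}}$, for $i\neq i_{j(i)}$, are independent. This makes $c$ unique. It also shows that all orderings within the blocks occur near $\theta$, which proves the claim for stationary points.

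Suppose that $c\in K^{\mathcal M}_\pi$ satisfies (4). By (3), the convex function $\sum_i c_i\ell_i$ is a local minorant of $n\mathcal{LR}_n$. It touches at $\theta$ and is minimized there, so $\theta$ is a local minimum.

Conversely, let $\theta$ be a local minimum. Put $\alpha_j=\sum_{i\in I_j}a_i$ and $z=\sum_j\alpha_j\nabla\ell_{i_j}$. The directional derivative of (3) is nonnegative:
$$z^\top v+\sum_jL_{I_j}\big(0,(e_i^\top v)_{i\in I_j\setminus\{i_j\}}\big)\ge0\qquad\text{for all }v.$$
Testing $\pm v$ orthogonal to all the $e_i$ shows that $z=-\sum_ic_ie_i$ for some numbers $c_i$. Define $c_{i_j}$ by requiring $\sum_{i\in I_j}c_i=\alpha_j$. Then $\sum_ic_i\nabla\ell_i=0$. The numbers $e_i^\top v$ can be prescribed freely, so $L_{I_j}(x)\ge c_{I_j}^\top x$ whenever $x_1=0$. Adding a constant vector removes this restriction. Hence $c\in K_\pi^{\mathcal M}$.

(c) The weight vectors used in (1) belong to a finite deterministic set, and each has more than $d$ positive entries. In a convergent run, some vector $c$ occurs infinitely often, and the limit satisfies (4) with this $c$. If the limit has $k\ge1$ ties, fixing $c$ lowers the parameter dimension by $k$, so this has probability zero. Without ties, the ranks are locally constant and (1) is ordinary gradient descent near the limit. Since a fixed point gives a constant run, the claim follows. ∎

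*Proof of Lemma 3.* Fix the signs and the assignment of observations to blocks, and apply the area formula to the parametrization following (4). By Lemma 2, the preimages of a data set correspond bijectively to the counted points.

Let $\mathsf J$ be the derivative of $((U_i^\top\theta+t_{j(i)})_{i\le n},G)$ with respect to $(\theta,t,c)$ at fixed $U$. The Jacobian of the parametrization is $\beta_{i_0}^{-d}|\det\mathsf J|$. To see this, replace the coordinate $U_{i_0}$ by $G$, which has Jacobian $\beta_{i_0}^d$. The map from these coordinates to the data and $G$ preserves $G$, so its Jacobian equals that of its restriction to $G=0$.

To compute $\det\mathsf J$, subtract the first row of each block from the other rows of that block. This produces the rows $(D_l^\top,0,0)$. Use the first rows to eliminate $t$. The remaining rows for $G$ have $\theta$-part
$$-\sum_ic_i\rho''(t_{j(i)})U_iU_{i_{j(i)}}^\top,$$
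which becomes $-n\hat A$ after adding multiples of the rows $D_l^\top$. Their $c$-columns are $\rho'(t_j)D_l$, where $j$ is the block of $D_l$. With $D=(D_1,\dots,D_k)$, the Schur complement formula gives
$$\frac{|\det\mathsf J|}{\prod_j\rho'(t_j)^{|I_j|-1}}=\left|\det\begin{pmatrix}n\hat A&D\\D^\top&0\end{pmatrix}\right|=n^{d-k}\Delta(\hat A;D_1D_1^\top,\dots,D_kD_k^\top).$$

Summing the density of the data over the signs gives $\prod_ih_\theta(U_i,t_{j(i)})$. This is $\prod_jf_\theta(t_j)^{|I_j|}$ times the conditional density of the $U_i$. There are $n!/\prod_j|I_j|!$ assignments to blocks, and $(T_1,\dots,T_b)$ has density $b!\prod_jf_\theta(t_j)$. Finally, the integral over $c$ contributes $\prod_j\operatorname{vol}(K_{I_j})$. Collecting these factors proves the lemma. ∎

*Proof of Lemma 4.* Write $\mathbb E'$ for expectation given $(V,c)$. Let $\Lambda$ denote a variable of the form $C(1+n^{-1}\sum_jT_j^C)^C$. Its moments are uniformly bounded, because the $T_j$ are a reordered i.i.d. sample. For the same reason, every fixed power of $\max_jT_j$ is $o_P(\sqrt n)$.

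*Step 1: the conditional mean.* The vectors $c$ and $a$ have the same block sums. Thus
$$\bar G:=\mathbb E'G=\sum_ia_im_\theta(V_{j(i)})=:-n\nabla\mathcal{LR}(\theta)+\sqrt n\,\zeta_n(\theta).\tag{5}$$
By (2) and Lemma 6, all moments of $\zeta_n(\theta)$ are uniformly bounded. Joint continuity and (2) also give $\sup_u(1-u)^\beta|m_\theta(u)-m_{\theta_0}(u)|\to0$ as $\theta\to\theta_0$, for every $\beta>0$. Applying Lemma 6 to this difference shows that $\zeta_n(\theta)-\zeta_n(\theta_0)\to0$ in $L^2$, uniformly in $n$ and $\pi$.

*Step 2: density bounds.* Call an untied index $i$ *good* if $i/n\in[u_-,u_+]$. For large $n$, there are at least $n/C$ good indices. On $\mathcal E$, their values $T_{j(i)}$ and $\beta_i$ lie in fixed compact subsets of $(0,\infty)$. The conditional densities of the corresponding $\beta_iU_i$ therefore lie in an $L^1$-compact family. They are uniformly bounded, with bounded third moments and uniformly positive definite covariances.

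Taylor expansion near zero, the Riemann–Lebesgue lemma with compactness, and Plancherel's theorem show that their characteristic functions satisfy
$$|\chi_i(\xi)|\le e^{-\min(|\xi|^2,1)/C},\qquad\int|\chi_i|^2\le C.\tag{6}$$
By Fourier inversion, any sum of the $\beta_iU_i$ that includes a fixed positive fraction of the good terms has a continuous density bounded by $Cn^{-d/2}$.

*Step 3: domination.* The Cauchy–Binet formula gives
$$\Delta(\hat A;D_1D_1^\top,\dots,D_kD_k^\top)=n^{k-d}\sum_{|S|=d-k}\det(U_S,D)^2\prod_{i\in S}c_i\rho''(T_{j(i)}).$$
Accordingly, write $W=\sum_SW_S$, with $W_S\ge0$. For each $S$, split $G-\bar G=G_0+G_1+G_2$ into conditionally independent centered sums. The sum $G_0$ contains the indices that are tied or lie in $S$, of which there are at most $2d$. The sums $G_1$ and $G_2$ contain the other indices and share the good ones as evenly as possible.

For every $l\ge2$,
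$$\sum_S\mathbb E'\Big[W_S\Big(1+|G_0|+\frac{|G_1|+|G_2|}{\sqrt n}\Big)^l\Big]\le\Lambda.\tag{7}$$
Indeed, by Assumption 3 each index in $G_0$ contributes at most a power of $1+T_{j(i)}$. For tied indices, these powers are absorbed by $\psi_\theta$. For the others, summing over $S$ with the factor $n^{k-d}$ gives a power of an empirical average. Lemma 7(d) handles $G_1$ and $G_2$.

On $\{G=0\}$, we have $(1+|\bar G|/\sqrt n)^l\le C\sum_{r=0}^2(1+|G_r|/\sqrt n)^l$. In the $r$th term, integrate $\delta(G)$ against one of $G_1,G_2$ other than $G_r$, using Step 2. Then (7), with $l=d+1$, gives on $\mathcal E$
$$n^{d/2}\mathbb E'[W\delta(G)]\le\Lambda\,(1+|\bar G|/\sqrt n)^{-d-1}.\tag{8}$$
By (5), we have $1+\sqrt n|\nabla\mathcal{LR}|\le(1+|\zeta_n|)(1+|\bar G|/\sqrt n)$. Consequently,
$$n^{d/2}\mathbb E[\mathbf 1_{\mathcal E}W\delta(G)]\le C\big(1+\sqrt n|\nabla\mathcal{LR}(\theta)|\big)^{-d-1}.\tag{9}$$

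The set $\mathcal C$ is finite. Outside small disjoint balls around its points, the gradient is bounded away from zero, so this region contributes $O(n^{-1/2})$ to the left side of the lemma. In the ball around $\theta_0\in\mathcal C$, substitute $\theta=\theta_0+x/\sqrt n$. The new integrand is the left side of (9). It is at most $C(1+|x|)^{-d-1}$, because $H_{\theta_0}$ is invertible.

*Step 4: the limit for fixed $x$.* To prove uniformity, take any sequence of patterns. Pass to a subsequence along which $k$ is constant, $u^\pi\to u$, and $\zeta_n(\theta_0)$ converges in law to some $\zeta$. By Step 1, $\bar G/\sqrt n$ converges in law to $\zeta-H_{\theta_0}x$.

Lemma 6, applied with $w$ and $w^2$, together with Lemma 7(d), gives two laws of large numbers. First, $\hat A\to A_{\theta_0}$ in every $L^p$. Second, the conditional covariance of $G/\sqrt n$ converges in probability to the positive definite matrix
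$$\Sigma=\int_0^1w^2\rho'(q_{\theta_0})^2\operatorname{Cov}(U\mid T=q_{\theta_0}).$$
Changing or deleting $2d$ terms alters this covariance by $o_P(1)$, uniformly over the choice of terms.

The conditional third absolute moments of the summands of $(G_1+G_2)/\sqrt n$ add up to at most $\Lambda/\sqrt n$. Its characteristic function therefore converges in probability to that of $\mathcal N(0,\Sigma)$, uniformly in $S$ and on compact sets. On $\mathcal E$, the bounds (6) control the rest of the Fourier integral. Hence its density converges in probability to the Gaussian density $\phi_\Sigma$, uniformly in the argument and in $S$. Since $\phi_\Sigma$ is Lipschitz, (7) lets us neglect $G_0/\sqrt n$. On $\mathcal E$, we obtain
$$n^{d/2}\mathbb E'[W\delta(G)]=\mathbb E'[W]\,\phi_\Sigma(\bar G/\sqrt n)+o_P(1).\tag{10}$$

As a polynomial in $\hat A$, the variable $W$ has coefficients with bounded moments. We may thus replace $\hat A$ by $A_{\theta_0}$, with an error tending to zero in $L^1$. The resulting $\Delta$ is a quadratic form in $D_1\wedge\dots\wedge D_k$.

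Let $\tilde U_i=U_i-\mathbb E'U_i$. The wedge product of the differences in a block $I$ equals
$$\sum_{i\in I}\pm\bigwedge_{l\in I\setminus\{i\}}\tilde U_l .$$
Expand the quadratic form over all blocks. Each cross term is linear in some $\tilde U_l$, so it has conditional mean zero. There are $\prod_j|I_j|$ diagonal terms. By multilinearity, each has mean $\Delta(A_{\theta_0};\cdot)$ evaluated at the block covariances, with block $j$ repeated $|I_j|-1$ times. Their number cancels the denominator of $W$. Since $\max_j|V_j-j/n|\to0$ in probability and $\Gamma$ is continuous,
$$\mathbb E'[W]\longrightarrow\Delta_0:=\Delta\big(A_{\theta_0};\Gamma_{\theta_0}(u_1),\dots,\Gamma_{\theta_0}(u_k)\big)\quad\text{in probability}.$$

We have $\mathbb P(\mathcal E)\to1$, and (8) gives uniform integrability. Thus (10) yields
$$n^{d/2}\mathbb E[\mathbf 1_{\mathcal E}W\delta(G)]\longrightarrow\Delta_0\,\mathbb E\phi_\Sigma(\zeta-H_{\theta_0}x).\tag{11}$$
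Whatever the law of $\zeta$, the integral of the right side over $x$ is $\Delta_0/|\det H_{\theta_0}|$. Dominated convergence completes the proof. ∎

*Proof of Lemma 5.* The case $k=0$ is immediate. By one-sided continuity, $a_{i+1}-a_i=dw(J_i)$ for disjoint intervals $J_i$ with endpoints $i/n$ and $(i+1)/n$. For a block $I$, let
$$v(I)=\sum_{i:\ i,i+1\in I}|dw|(J_i).$$
Each coordinate on $K_I$ ranges over an interval of length at most $v(I)$, so $\gamma_I\le v(I)^{|I|-1}$. Hence the measures
$$\nu_{n,e}=\sum_{|I|=e+1}\gamma_I\,\delta_{\min I/n},\qquad 1\le e\le d,$$
have bounded mass. We claim that they converge weakly to
$$\nu_1=\nu,\qquad \nu_e=\sum_x\frac{\nu(\{x\})^e}{e!}\,\delta_x\quad(e\ge2).$$

For $e=1$, the volume $\gamma_{\{i,i+1\}}$ is $(a_{i+1}-a_i)_+$ for local minima and $|a_{i+1}-a_i|$ for stationary points. The signed measures $\sum_idw(J_i)\delta_{i/n}$ converge to $dw$. Any limit of their variation measures therefore dominates $|dw|$. It is also dominated by $|dw|$, because $|dw(J_i)|\le|dw|(J_i)$. The variation measures thus converge to $|dw|$, and the positive parts converge to $\mu^+$.

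For $e\ge2$, fix $\epsilon>0$. Call a block *heavy* if one of its intervals $J_i$ contains a jump of size greater than $\epsilon$, and *light* otherwise. After these finitely many atoms are removed, $|dw|$ gives mass at most $2\epsilon$ to every sufficiently short interval. For large $n$, light blocks therefore contribute at most $C\epsilon$ to $\nu_{n,e}$. The small atoms contribute at most $C\epsilon$ to $\nu_e$.

At a jump of size $\kappa>\epsilon$, there are exactly $e$ heavy blocks of length $e+1$. Their weights converge to two-valued vectors with $l=1,\dots,e$ high entries. Both volumes are continuous in the weights. For $K_I^{\mathcal M}$, this follows from its description by finitely many constraints with fixed normals: the coordinates sum to $\sum_{i\in I}a_i$, and any $r$ of them sum to at most the total of the last $r$ weights.

For the limiting weights, $K_I^{\mathcal S}$ projects onto a translate of
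$$\kappa\Big\{x\in[0,1]^e:\ l-1\le\sum_ix_i\le l\Big\}.$$
These are the classical slices of a cube (Stanley, 1977), and their volumes sum to $\kappa^e$. At an upward jump, $K_I^{\mathcal M}=K_I^{\mathcal S}$. At a downward jump, $K_I^{\mathcal M}$ is empty, since every coordinate would be at most the last weight, which is below the average. Letting $\epsilon\to0$ proves the claim.

A pattern is specified by a set of disjoint blocks of length at least two. Blocks whose locations are at least $\delta$ apart are disjoint for large $n$. On the other hand, for $\delta$ small in terms of $\epsilon$, two disjoint blocks within distance $\delta$ cannot both be heavy. The light blocks near any given location have total weight at most $C\epsilon$. Hence tuples of disjoint blocks containing a close pair have total weight at most $C\epsilon$.

In the limit, disjointness therefore removes exactly the diagonals from the product measures. The sum in the lemma converges to
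$$\sum_{r\ge1}\frac1{r!}\sum_{\substack{e_1+\dots+e_r=k\\e_l\ge1}}\ \int_{x_1,\dots,x_r\text{ distinct}}\varphi\big(x_1^{[e_1]},\dots,x_r^{[e_r]}\big)\prod_l\nu_{e_l}(dx_l),$$
where $x^{[e]}$ denotes $e$ copies of $x$. There are $k!/\prod_le_l!$ ordered set partitions of $k$ coordinates with these sizes. The expression is thus the decomposition of $\frac1{k!}\int\varphi\,d\nu^{\otimes k}$ according to which coordinates coincide. ∎

*Proof of Corollary 2.* The population L-risk is coercive and, by Lemma 1, strictly convex. The empirical L-risk is coercive and convex, and it has finitely many stationary points. Each therefore has exactly one stationary point.

Apply Theorem 1 to a ball around the population minimizer. Taking $\lambda=1$ shows that the empirical minimizer lies in this ball with probability tending to one. The generating function of its number of ties converges to
$$\frac{\det(A+\lambda B^+)}{\det H}=\prod_{i=1}^d(1-p_i+\lambda p_i),$$
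where the $p_i\in[0,1)$ are the eigenvalues of $H^{-1}B^+$. This proves (a). By Lemma 2(c), a convergent run exists exactly when the minimizer has no ties, which proves (b). ∎

## C. Linear Regression Proofs

*Proof of Corollary 3.* At $\theta^*$, the vector $U=\operatorname{sgn}(\varepsilon)X$ is independent of $T=|\varepsilon|$. It has mean zero and covariance $\Omega=\mathbb EXX^\top$. Thus $\theta^*$ is critical, with $A=a_0\Omega$, $B^\pm=b^\pm\Omega$ and $H=\eta\Omega$. The factor $\det\Omega$ cancels in Theorem 1. ∎

*Proof of Proposition 1.* By continuity, $w$ is bounded, and it is bounded away from zero on some interval. Lemmas 2 and 3 and the bounds (6)–(8) require nothing more of $w$.

In deriving (11), bounded variation was used only for the two laws of large numbers and for the limit of $\bar G/\sqrt n$. The laws of large numbers extend to continuous $w$ by uniform approximation. In the Gaussian model, $m_\theta(u)=-(\theta-\theta^*)q_0(u)^2$, where $q_0$ is the quantile function of $|\mathcal N(0,1)|$. At $\theta=\theta^*+x/\sqrt n$, the same law of large numbers gives $\bar G/\sqrt n\to-\eta x$, where $\eta=\int wq_0^2>0$. Hence (11) holds with $\zeta=0$ and $H=\eta I$.

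Let $J\subset(0,1)$ be a compact interval on which $w$ has infinite variation. The matrices $\Gamma_{\theta^*}(u)$ are uniformly positive definite for $u\in J$. Apply Fatou's lemma to (11) along arbitrary sequences of patterns with one tie located in $J$. Lemma 3 then gives $\mathbb EN_\pi\ge\gamma_\pi/C$ for all these patterns and all large $n$. The expected number of local minima is therefore at least
$$C^{-1}\sum_{i/n\in J}(a_{i+1}-a_i)_+ .$$
The sum of the absolute increments diverges because $w$ is continuous with infinite variation on $J$. The sum of the signed increments is bounded. Hence the displayed sum diverges. ∎

## D. Additional Lemmas

**Lemma 6.** *Let $w$ have bounded variation, let $p\ge2$, and put $\beta=1/(4p)$. If $m$ is measurable and $|m(u)|\le R(1-u)^{-\beta}$, then, for every pattern with at most $d$ ties,*
$$\Big\|\sum_{i=1}^na_im(V_{j(i)})-n\int_0^1wm\Big\|_{L^p}\le CR\sqrt n,$$
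*where $C$ depends only on $p$, $d$ and $w$.*

*Proof.* We may take $m$ scalar and $R=1$. Let $M(u)=\int_0^um$. Replacing $w$ by $a_i$ on $((i-1)/n,i/n]$ changes $n\int wm$ by at most $Cn^\beta$, because the oscillations of $w$ on these intervals have bounded sum. After summation by parts, it suffices to prove, uniformly in $i$, that
$$\Big\|\sum_{l\le i}m(V_{j(l)})-nM(i/n)\Big\|_{L^p}\le C\sqrt n .$$

Let $j=j(i)$. Ties cause at most $d$ repeated terms, each of $L^p$ norm at most $Cn^{1/p}$. After removing them, Lemma 7(c) bounds the $L^p$ distance between the sum and $bM(V_j)$ by $C\sqrt n$.

Put $u=\mathbb EV_j=j/(b+1)$. For all $v\in[0,1]$,
$$|M(v)-M(u)|\le2|v-u|(1-u)^{-\beta}.$$
The beta variable $V_j$ satisfies $\|V_j-u\|_{L^p}\le C\sqrt{(1-u)/n}$. Since $\beta<1/2$, it follows that $b\|M(V_j)-M(u)\|_{L^p}\le C\sqrt n$. Finally, $|u-i/n|\le C/n$ and $1-u\ge1/(n+1)$, so $|bM(u)-nM(i/n)|\le Cn^\beta$. ∎

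## E. Standard Lemmas

**Lemma 7.**

*(a) (Area formula; Evans & Gariepy, 1992.) If $\Phi$ is a $C^1$ map from an open subset of $\mathbb R^N$ to $\mathbb R^N$, $E$ is a measurable subset of its domain, and $g\ge0$ is Borel, then*
$$\int g(y)\,\#\big(E\cap\Phi^{-1}(y)\big)\,dy=\int_Eg(\Phi(x))\,|\det\Phi'(x)|\,dx .$$

*(b) (VC inequality; see Khim et al., 2020, Lemma 9.) For every $\epsilon>0$, there is $C=C(d,\epsilon)$ such that, with probability at least $1-Ce^{-n/C}$, the empirical and population probabilities of all slabs $\{|y-x^\top\theta|\le t\}$ differ by at most $\epsilon$.*

*(c) (A case of van der Vaart & Wellner, 1996, Theorem 2.14.1.) For i.i.d. uniform $\xi_1,\dots,\xi_b$ and $p\ge2$,*
$$\Big\|\sup_u\Big|\sum_{l\le b}m(\xi_l)\mathbf 1\{\xi_l\le u\}-b\int_0^um\Big|\Big\|_{L^p}\le C_p\sqrt b\,\|m\|_{L^p[0,1]} .$$

*(d) (Marcinkiewicz–Zygmund inequality.) For independent centered vectors $Z_1,\dots,Z_n$ and $p\ge2$,*
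$$\mathbb E\Big|\frac1{\sqrt n}\sum_iZ_i\Big|^p\le\frac{C_p}{n}\sum_i\mathbb E|Z_i|^p .$$
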